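# Convergence and Minimax Rate of the Modified General Inertial Mann Algorithm with Nonnegative, Possibly Unbounded Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified general inertial Mann algorithm evaluates a nonexpansive mapping $S$ of a Hilbert space at $z_n=t_n+\gamma_n(t_n-t_{n-1})$. The weak convergence theorem of Gebregiorgis, Kumam and Seangwattana requires $\sup\gamma_n<1$ and gives no rate. For slowly varying parameters satisfying a stability inequality, we prove weak convergence with $\gamma_n\to\infty$ allowed, and we bound the residual $\|z_n-Sz_n\|$ with the sharp asymptotic constant. We then determine the best parameters. Let $\Gamma_n\ge0$ satisfy $\Delta\Gamma_n\to0$ and $\Gamma_n\Delta^2\Gamma_n\to0$, and let $t_0=t_1$ lie within distance one of a fixed point. Over all convex weights and all nonnegative inertial coefficients with $\gamma_n\le\Gamma_n$, the least worst-case residual at step $N$ is asymptotic to $\big(e\sum_{n\le N}\mathcal V(\Gamma_n)\big)^{-1/2}$, where $\mathcal V(\Gamma)=\max_{0\le h\le1}h(1-h)(1+2\Gamma h)$. An explicit schedule attains this value, and the lower bound also holds for adaptively chosen parameters.

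*Key words and phrases.* nonexpansive mapping, inertial Mann algorithm, weak convergence, last-iterate rate, lower bound.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $S:\mathcal H\to\mathcal H$ is a nonexpansive mapping whose fixed point set $F(S)$ is nonempty. We write $\Delta x_n=x_{n+1}-x_n$.

The classical method for approximating a point of $F(S)$ is the Mann algorithm [12],
$$t_{n+1}=(1-c_n)t_n+c_nSt_n .$$
For $c_n=1/2$ and initial distance one from $F(S)$, its worst-case residual is asymptotic to $2/\sqrt{en}$, by a result of Gu and Yang [10].

Dong, Cho and Rassias [7] added two inertial extrapolations to this method. Gebregiorgis, Kumam and Seangwattana [9] added a third and obtained the modified general inertial Mann algorithm
$$\begin{cases}w_n=t_n+\theta_n(t_n-t_{n-1}),\\ y_n=t_n+\phi_n(t_n-t_{n-1}),\\ z_n=t_n+\gamma_n(t_n-t_{n-1}),\\ t_{n+1}=a_nw_n+b_ny_n+c_nSz_n.\end{cases}\tag{1.1}$$
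We call the parameters *admissible* if all six are nonnegative and $a_n+b_n+c_n=1$. Theorem 3.1 of [9] asserts weak convergence when $\theta_n,\phi_n,\gamma_n$ are nondecreasing and bounded by a constant below $1$, and $c_n$ lies between a positive constant and an explicit upper bound.

Cortild and Peypouquet [6] proved weak convergence of the two-extrapolation scheme in a parameter region that their numerical tests suggest is tight. They assume $\gamma_n\le1$ and $\inf c_n>0$, and their rate is $o(n^{-1/2})$ for the best iterate. Coefficients $\gamma_n>1$ occur in [8].

At the other extreme, Yang, Jiang, Chi, Cutkosky and Xiao [15] showed that the fast Krasnosel'skiĭ–Mann method [4] is an instance of the scheme with $\gamma_n$ proportional to $n$. They also gave a schedule for a fixed horizon $N$, with $\max\gamma_n$ of order $N$, whose residual is $O(1/N)$. This is the order of Halpern's method, and it is optimal among deterministic methods [11, 13]. Intermediate rates for related continuous dynamics and an implicit discretization appear in [3].

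Our aim is to determine how fast (1.1) can be under a prescribed bound on $\gamma_n$. We measure the residual at $z_n$, where the algorithm evaluates $S$, and prove three results.

1. For admissible, slowly varying parameters satisfying a stability inequality, (1.1) converges weakly, and we find the sharp constant in its last-iterate rate (Theorem 3.1). Monotonicity is not needed, and $\gamma_n\to\infty$, $c_n\to0$ are allowed.
2. For $t_0=t_1$, a single plane rotation gives an explicit lower bound for *all* admissible parameters with $\gamma_n\le\Gamma_n$, however irregular (Theorem 3.2).
3. If $\Delta\Gamma_n\to0$ and $\Gamma_n\Delta^2\Gamma_n\to0$, an explicit schedule matches this lower bound asymptotically, including the constant (Theorem 3.3).

For example, when $\Gamma_n=n^p$ with $0<p<1$, the optimal worst-case residual is asymptotic to
$$\sqrt{\frac{27(1+p)}{8e}}\;N^{-(1+p)/2}.$$
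In contrast, no parameters allowed in [6, 7, 9] improve on the worst-case order $N^{-1/2}$. To our knowledge, neither the lower bound nor this exact trade-off was known.

Some ingredients are borrowed. The weights $X_n$ below are those of Attouch and Cabot [1]. Comparing consecutive iterates to obtain a last-iterate rate goes back to Brézis and Lions [5], and rotations serve as test mappings in [6, 10].

Section 2 collects the lemmas, Section 3 proves the three theorems, Section 4 gives applications to splitting methods, and Section 5 concludes.

## 2. Preliminaries

Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives
$$2\langle (I-S)x-(I-S)y,\,x-y\rangle\ge\|(I-S)x-(I-S)y\|^2.\tag{2.1}$$
The first lemma combines the demiclosedness principle with Opial's lemma.

**Lemma 2.1** ([2]). *If $x_n-Sx_n\to0$ and $\lim\|x_n-f\|$ exists for every $f\in F(S)$, then $\{x_n\}$ converges weakly to a point of $F(S)$.*

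**Lemma 2.2** ([14]). *If $0\le s_{n+1}\le(1-\eta_n)s_n+\eta_n\varepsilon_n$, where $\eta_n\in[0,1]$, $\sum\eta_n=\infty$ and $\varepsilon_n\to0$, then $s_n\to0$.*

**Definition 2.1.** A sequence $\Gamma_n\ge0$ is *regular* if $\Delta\Gamma_n\to0$ and $\Gamma_n\Delta^2\Gamma_n\to0$.

Every convergent nonnegative sequence is regular. So are $n^p$ for $0<p<1$ and $n/\log(n+1)$.

**Definition 2.2.** For $\Gamma\ge0$, let $\mathcal V(\Gamma)=\max_{0\le h\le1}h(1-h)(1+2\Gamma h)$.

Differentiation shows that the maximizer $h(\Gamma)$ satisfies
$$\frac1{h(\Gamma)}=1-2\Gamma+\sqrt{1+2\Gamma+4\Gamma^2}\in\Big(\frac32,2\Big],\qquad \Gamma h(\Gamma)=\frac{2\Gamma-1+\sqrt{1+2\Gamma+4\Gamma^2}}6 .\tag{2.2}$$
The function $\mathcal V$ is nondecreasing, and
$$\max\Big\{\frac{1+\Gamma}4,\frac{8\Gamma}{27}\Big\}\le\mathcal V(\Gamma)\le\frac14+\frac{8\Gamma}{27},\qquad \mathcal V(\chi\Gamma)\le\chi\mathcal V(\Gamma)\quad(\chi\ge1).\tag{2.3}$$

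The lower bound rests on the following inequality.

**Lemma 2.3.** *Let $x,s,\Gamma\ge0$, $\Psi(x)=x+2x^2$ and*
$$x'=\max\Big\{0,\ x-s,\ \frac{\Gamma s(x+1-s)}{1+\Gamma s}\Big\}.$$
*Then $[s(1+2x-s)]_++\Psi(x')-\Psi(x)\le\mathcal V(\Gamma)$.*

*Proof.* If $s\ge1+2x$, then $x'=0$ and the left side is nonpositive. Otherwise its first term is
$$R=s(1+2x-s)=(x+\tfrac12)^2-(x-s+\tfrac12)^2 .$$
If $x'=0$, use $R\le\Psi(x)+\frac14$. If $x'=x-s$, use $R=x+x^2-x'-x'^2\le\Psi(x)-\Psi(x')$.

In the remaining case, $x'=\Gamma s\tau$ with $\tau=(x+1-s)/(1+\Gamma s)>0$. Put $h=1-\tau$ and $\delta=h-s$. Then $x'-x=\delta$, and
$$R+\Psi(x')-\Psi(x)=h-h^2-\delta^2+2x'(s+2\delta)=h\tau-\delta^2+2\Gamma\tau(h^2-\delta^2).$$
If $0\le h<1$, this is at most $h(1-h)(1+2\Gamma h)$. If $h<0$, then $\delta^2\ge h^2$ and the expression is negative. ∎

## 3. Main results

### 3.1. Weak convergence and the sharp rate

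Put
$$v_n=t_n-t_{n-1},\qquad g_n=z_n-Sz_n,\qquad \mu_n=a_n\theta_n+b_n\phi_n+c_n\gamma_n .$$
Then (1.1) becomes
$$v_{n+1}=\mu_nv_n-c_ng_n,\qquad z_n=t_n+\gamma_nv_n.\tag{3.1}$$
When $\mu_n<1$ for all $n$, define
$$L_n=\frac1{1-\mu_n},\quad h_n=c_nL_n,\quad V_n=h_n(1-h_n)+2h_n^2(1+\gamma_n-L_n),\quad W_n=\sum_{j=1}^{n-1}V_j .$$
In this subsection the parameters are admissible and satisfy the following conditions.

**(H1)** $c_n>0$ and $\mu_n<1$ for all $n$, and the sequences $\Delta\gamma_n$, $\Delta(1/c_n)$, $\Delta L_n$, $L_n\Delta^2\gamma_n$ tend to $0$.

**(H2)** $\liminf V_n/L_n>0$.

**Theorem 3.1.** *Let the parameters be admissible and satisfy (H1) and (H2). For arbitrary $t_0,t_1\in\mathcal H$, the following hold.*

1. *The sequences $\{t_n\}$ and $\{z_n\}$ converge weakly to the same point of $F(S)$.*
2. *$W_n\big(\|z_n-Sz_n\|^2+\|t_n-t_{n-1}\|^2\big)\to0$.*
3. *There is a sequence $\varepsilon_N\to0$, depending only on the parameters, such that for every $f\in F(S)$,*
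$$e\,W_N\|z_N-Sz_N\|^2\le(1+\varepsilon_N)\sup_{n\ge0}\|t_n-f\|^2 .$$
4. *The constant $e$ is sharp for every such choice of parameters. For large $N$, let $S$ be multiplication on $\mathbb C$ by a number $\zeta$ with $|\zeta|=1$ and $|1-\zeta|^2=1/W_N$, and let $t_0=t_1=1$. Then $\sup_n|t_n|\to1$ and $eW_N|z_N-Sz_N|^2\to1$ as $N\to\infty$.*

We first prove three lemmas. Constants $C$, starting indices $n_0$ and the symbols $O$, $o$, $\asymp$ depend only on the parameters. In particular, they are uniform in $\mathcal H,S,f,t_0,t_1$.

Call a bounded real sequence $x_n$ *slow* if $L_n\Delta x_n\to0$. Sums, products and shifts of slow sequences are slow, and so are reciprocals of slow sequences bounded away from zero. If $x_n$ is slow, then $\Delta(L_nx_n)\to0$ and $\Delta(L_n^2x_n)=o(L_n)$. Conversely, if $x_n=O(L_n)$ and $\Delta x_n\to0$, then $x_n/L_n$ is slow.

**Lemma 3.1.**

(a) *For large $n$, $h_n$ stays in a compact subset of $(0,1)$ and $V_n\asymp L_n$. The sequences $h_n$, $1/L_n$, $\gamma_n/L_n$ and $V_n/L_n$ are slow. Moreover, $\max_{j\le n}L_j^2=o(W_n)$.*

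(b) *There are numbers $X_n\ge1$ with $X_n=1+\mu_nX_{n+1}$, $X_n/L_n\to1$ and $\Delta X_n\to0$.*

(c) *The sequence defined by $q_1=1$ and $q_{n+1}=\mu_nq_n+c_n$ is positive and slow, and $q_n-h_n\to0$.*

*Proof.* (a) Since $c_n\gamma_n\le\mu_n$, we have
$$h_n\gamma_n\le L_n-1.\tag{3.2}$$
Hence $V_n\le h_n(1-h_n)(2L_n-1)$. With (H2), this proves the first assertion, and then $\gamma_n=O(L_n)$ and $c_n\asymp1/L_n$. The identity
$$\Delta h_n=c_{n+1}\big(\Delta L_n-h_n\Delta(1/c_n)\big)$$
shows that $h_n$ is slow. The rules above give the other three slow sequences. Finally, $|\Delta(L_j^2)|=o(V_j)$ and $W_n\to\infty$, so summation proves the last assertion.

(b) Let $\pi_{n,n}=1$ and $\pi_{n,j}=\mu_n\cdots\mu_{j-1}$ for $j>n$. Then
$$\pi_{n,j}L_j-\pi_{n,j+1}L_{j+1}=\pi_{n,j}(1-\mu_j\Delta L_j).$$
As $\Delta L_j\to0$, it follows that $X_n:=\sum_{j\ge n}\pi_{n,j}$ is finite and that $\pi_{n,j}L_j$ has a limit as $j\to\infty$. This limit is zero, because $L_j=o(j)$ implies $\sum1/L_j=\infty$. Thus
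$$L_n=\sum_{j\ge n}\pi_{n,j}(1-\mu_j\Delta L_j)=(1+o(1))X_n .$$
The recursion follows from the definition, and it gives $\Delta X_n=X_{n+1}/L_n-1\to0$.

(c) We have $q_{n+1}-h_{n+1}=(1-1/L_n)(q_n-h_n)-\Delta h_n$. Lemma 2.2 gives $q_n-h_n\to0$, and $L_n\Delta q_n=h_n-q_n$. ∎

The next lemma will be applied twice: to the iterates and to their differences.

**Lemma 3.2.** *Let $k_n$ be slow with $k_n-h_n\to0$, let $\alpha_n,\beta_n\to0$, and put $\kappa_n=h_n(1+\gamma_n)-k_nL_n$. There are $\rho_n\asymp L_n^2$, depending only on the scalar sequences, with the following property. Suppose that vectors $x_n,p_n,\xi_n$ satisfy*
$$\Delta x_n=-k_np_n,\qquad p_n=\xi_n+L_n\Delta\xi_n+\alpha_n\xi_{n+1},$$
*and set*
$$Q_n=\|x_n\|^2+\rho_n\|\xi_n\|^2,\qquad P_n=2\langle p_n,x_n-(\kappa_n+\beta_n)\xi_n\rangle-\|p_n\|^2 .$$
*Then, for large $n$,*
$$-(1+o(1))V_n\|\xi_n\|^2-CL_n^2\|\Delta\xi_n\|^2\le\Delta Q_n+k_nP_n\le-(1-o(1))V_n\|\xi_n\|^2 .$$

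*Proof.* Direct expansion gives
$$\Delta\|x_n\|^2+k_nP_n=-k_n(1-k_n)\|p_n\|^2-2k_n(\kappa_n+\beta_n)\langle p_n,\xi_n\rangle .$$
Substitute the formula for $p_n$. Since $\kappa_n=O(L_n)$, the terms containing $\alpha_n$ or $\beta_n$ are $o(L_n)(\|\xi_n\|^2+\|\xi_{n+1}\|^2)$. The other terms sum to
$$-\hat V_n\|\xi_n\|^2-\hat\rho_n\Delta\|\xi_n\|^2-J_n\|\Delta\xi_n\|^2,$$
where
$$\begin{aligned}\hat V_n&=k_n(1-k_n+2\kappa_n)=V_n+o(L_n),\\ \hat\rho_n&=\tfrac12L_n\big(\hat V_n+k_n(1-k_n)\big)\asymp L_n^2,\\ J_n&=k_n(1-k_n)L_n^2-\hat\rho_n=k_nL_n\big[(L_n-1-h_n\gamma_n)+(k_n-h_n)\big].\end{aligned}$$
By (3.2), $-o(L_n)\le J_n\le CL_n^2$. Also $\hat\rho_n/L_n^2$ is slow, so $\Delta\hat\rho_n=o(L_n)$.

Put $\hat Q_n=\|x_n\|^2+\hat\rho_n\|\xi_n\|^2$ and $Z_n=\|\xi_n\|^2+\|\xi_{n+1}\|^2$. For some positive $\eta_n=o(L_n)$, we have shown that
$$-\eta_nZ_n-CL_n^2\|\Delta\xi_n\|^2\le\Delta\hat Q_n+k_nP_n+V_n\|\xi_n\|^2\le\eta_nZ_n .$$
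Take $\rho_n=\hat\rho_n-\eta_{n-1}$. This cancels the term $\eta_n\|\xi_{n+1}\|^2$ in the upper bound. In the lower bound, use $\|\xi_{n+1}\|^2\le2\|\xi_n\|^2+2\|\Delta\xi_n\|^2$. ∎

Now define
$$u_n=t_n+(X_n-1)v_n,\qquad m_n=-v_n/q_n,\qquad d_n=\Delta m_n/h_n,\qquad k_n=c_nX_{n+1}.$$
By Lemma 3.1, $k_n=h_nX_{n+1}/L_n$ is slow and $k_n-h_n\to0$. From (3.1),
$$\Delta u_n=-k_ng_n,\qquad g_n-m_n=L_nq_{n+1}d_n,\qquad \|u_n-t_n\|+\|z_n-t_n\|\le CL_n\|m_n\|.\tag{3.3}$$
For $f\in F(S)$, put $P_n=2\langle g_n,z_n-f\rangle-\|g_n\|^2$. By (2.1), $P_n\ge0$.

**Lemma 3.3.** *There are $\rho_n,\rho_n'\asymp L_n^2$ such that*
$$E_n=\|u_n-f\|^2+\rho_n\|m_n\|^2,\qquad G_n=\|g_n\|^2+\rho_n'\|d_n\|^2$$
*satisfy, for $n\ge n_0$,*
$$-(1+o(1))V_n\|m_n\|^2-CL_n^2\|d_n\|^2\le\Delta E_n+k_nP_n\le-(1-o(1))V_n\|m_n\|^2,\tag{3.4}$$
$$\Delta G_n\le-(1-o(1))V_n\|d_n\|^2.\tag{3.5}$$

*Proof.* Apply Lemma 3.2 with
$$x_n=u_n-f,\qquad p_n=g_n,\qquad \xi_n=-v_n/h_n=(q_n/h_n)m_n .$$
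By (3.1) and (3.3), its hypotheses hold with $\alpha_n=\Delta h_n/c_n$. Here $\kappa_n=h_n(1+\gamma_n-X_{n+1})$, so the choice $\beta_n=h_n\Delta X_n$ gives $x_n-(\kappa_n+\beta_n)\xi_n=z_n-f$. The sequence $q_n/h_n$ is slow and tends to $1$. Hence $L_n\|\Delta\xi_n\|\le CL_n\|d_n\|+o(1)\|m_n\|$, and (3.4) follows after rescaling $\rho_n$.

For (3.5), put
$$r_n=v_n+q_ng_n,\qquad \ell_n=\gamma_n-\mu_n(1+\gamma_{n+1}),\qquad k_n'=(1+\gamma_{n+1})q_{n+1}-\gamma_nq_n .$$
The sequence $\ell_n=\gamma_n/L_n-\mu_n(1+\Delta\gamma_n)$ is bounded. Since $\Delta\gamma_n$ is slow by (H1), the formula
$$k_n'=q_{n+1}(1+\Delta\gamma_n)+\frac{\gamma_n}{L_n}(h_n-q_n)$$
shows that $k_n'$ is slow and $k_n'-h_n\to0$. From (3.1) and the recursion for $q_n$,
$$r_{n+1}=\mu_nr_n+q_{n+1}\Delta g_n,\qquad q_n\ell_n=c_n(1+\gamma_{n+1})-k_n',\qquad -\Delta z_n=k_n'g_n+\ell_nr_n.\tag{3.6}$$

For large $n$, let $\nu_n=L_nq_{n+1}k_n'$. Apply Lemma 3.2 with $k_n'$ in place of $k_n$ and
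$$x_n=g_n,\qquad p_n=-\Delta g_n/k_n',\qquad \xi_n=-r_n/\nu_n=-(q_n/k_n')d_n .$$
The first identity in (3.6) gives the required formula for $p_n$, with $\alpha_n=L_n\Delta\nu_n/\nu_n\to0$. The other two give
$$-\Delta z_n/k_n'=x_n-L_nq_{n+1}\ell_n\,\xi_n,\qquad L_nq_{n+1}\ell_n=h_n(1+\gamma_n)-k_n'L_n+o(1).$$
Take this last $o(1)$ term as $\beta_n$. The quantity called $P_n$ in Lemma 3.2 then equals
$$\big(2\langle\Delta g_n,\Delta z_n\rangle-\|\Delta g_n\|^2\big)/k_n'^2,$$
which is nonnegative by (2.1). Since $q_n/k_n'\to1$, we obtain (3.5). ∎

*Proof of Theorem 3.1.* Fix $f\in F(S)$. Increase $n_0$ so that $V_n,W_n>0$ for $n\ge n_0$, and so that the factors $1-o(1)$ in Lemma 3.3 are at least $1/2$. Then $E_n$ and $G_n$ are nonincreasing for $n\ge n_0$. By (3.3),
$$G_n\asymp\|m_n\|^2+L_n^2\|d_n\|^2.\tag{3.7}$$

**Proof of (2).** For a constant $K>0$, Lemma 3.3 gives
$$\Delta(W_nG_n+KE_n)\le V_n\big(G_n-\tfrac12W_{n+1}\|d_n\|^2-\tfrac12K\|m_n\|^2\big).$$
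By (3.7) and $L_n^2=o(W_n)$, the right side is at most $-V_nG_n$ once $K$ and $n_0$ are large enough. The finitely many earlier steps increase distances to $f$ by a bounded factor. Therefore
$$\sup_{n\ge n_0}(W_nG_n+E_n)+\sum_{n\ge n_0}V_nG_n\le C\max\{\|t_0-f\|,\|t_1-f\|\}^2.\tag{3.8}$$
For $n>j\ge n_0$, monotonicity gives $(W_n-W_j)G_n\le\sum_{i\ge j}V_iG_i$. Letting $n\to\infty$ and then $j\to\infty$ yields $W_nG_n\to0$. By (3.7), this proves (2).

**Proof of (1).** By (3.7) and (3.8), $L_n\|m_n\|\to0$. Hence $z_n-t_n\to0$ and $E_n-\|t_n-f\|^2\to0$. Thus $\lim\|t_n-f\|$ exists for every $f\in F(S)$. Moreover,
$$\|t_n-St_n\|\le\|g_n\|+2\|z_n-t_n\|\to0,$$
so Lemma 2.1 applies.

**Proof of (3).** Translate so that $f=0$, and put $D=\sup_n\|t_n\|$ and $Y_n=(V_n/h_n)\langle u_n,m_n\rangle$. By (3.3), (3.7) and (3.8),
$$E_n\le(1+o(1))D^2,\qquad |Y_n|\le CL_n\sqrt{E_nG_n}\le o(1)D^2.\tag{3.9}$$
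Fix $\varepsilon\in(0,1)$. Let $T=W_N$ and $I_N=\{n: n_0\le n<N,\ W_n\ge\varepsilon T\}$. For $n\in I_N$, put
$$R_n=G_n+T\|d_n\|^2+E_n/T+P_n/V_n .$$
Since $\min I_N\to\infty$, the $o(1)$ terms below tend to zero as $N\to\infty$, uniformly for $n\in I_N$. In particular, $L_n^2/T=o(1)$.

Both $\|m_n\|^2$ and $\langle g_n,m_{n+1}\rangle$ differ from $G_n$ by at most
$$CL_n\|d_n\|\sqrt{G_n}\le C\frac{L_n}{\sqrt T}R_n=o(1)R_n .$$
Also $\|u_n\|\|d_n\|\le R_n$, so (3.3) gives
$$2\langle u_n,m_n\rangle=P_n+\|g_n\|^2+2\langle u_n-z_n,g_n\rangle+2\langle u_n,m_n-g_n\rangle=O(V_nR_n).$$
It follows that $Y_n/T=o(1)R_n$. We have $\Delta(V_n/h_n)\to0$ and
$$\Delta\langle u_n,m_n\rangle=h_n\langle u_n,d_n\rangle-k_n\langle g_n,m_{n+1}\rangle .$$
Combining these facts with Lemma 3.3, we get
$$\begin{aligned}\Delta Y_n&=V_n\big(\langle u_n,d_n\rangle-G_n+o(1)R_n\big),\\ \Delta E_n&\le-k_nP_n+V_n\big(-G_n+o(1)R_n\big),\\ T\Delta G_n&\le V_n\big(-T\|d_n\|^2+o(1)R_n\big).\end{aligned}\tag{3.10}$$

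Let $A(\tau)=\tau e^\tau$ and $B(\tau)=(1-\tau)e^\tau+\varepsilon(2-\tau)$. On $[\varepsilon,1]$,
$$A\ge\varepsilon,\qquad \varepsilon\le B\le1+2\varepsilon,\qquad A'-2A-B\le-\varepsilon,\qquad B'=-A-\varepsilon .$$
Set $\tau_n=W_n/T$ and
$$\Phi_n=A(\tau_n)(TG_n+2Y_n)+B(\tau_n)E_n .$$
We use (3.10), $\Delta\tau_n=V_n/T=o(1)$ and $\|u_n\|^2\le E_n$. With $A$, $B$ and their derivatives evaluated at $\tau_{n+1}$,
$$\begin{aligned}\frac{\Delta\Phi_n}{V_n}&\le-AT\|d_n\|^2+2A\langle u_n,d_n\rangle+B'\frac{E_n}T+(A'-2A-B)G_n-Bk_n\frac{P_n}{V_n}+o(1)R_n\\ &\le-\varepsilon\Big(\Big\|\sqrt T d_n-\frac{u_n}{\sqrt T}\Big\|^2+\frac{E_n}T+G_n+k_n\frac{P_n}{V_n}\Big)+o(1)R_n .\end{aligned}$$
The expression in parentheses is at least $R_n/C$. Hence, for large $N$, we have $\Phi_N\le\Phi_j$ for every $j\in I_N$. By (3.9),
$$eW_NG_N\le eW_jG_j+(1+2\varepsilon+o(1))D^2\qquad(j\in I_N).$$
Finally,
$$\sum_{j\in I_N}\frac{V_j}{W_j}\ge\sum_{j\in I_N}\log\frac{W_{j+1}}{W_j}=\log\frac1\varepsilon+o(1).$$
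By (3.8), some $j\in I_N$ therefore satisfies $W_jG_j\le CD^2/\log(1/\varepsilon)$, with $C$ independent of $\varepsilon$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (3).

**Proof of (4).** Again write $T=W_N$ and $f=0$. For the rotation, $P_n=0$ and $|g_n|^2=|z_n|^2/T$. Since $v_1=0$, the vectors $g_n$ and $v_n$ are $O(T^{-1/2})$ for $n\le n_0+1$. Thus $E_{n_0}\to1$ and $G_{n_0}\le C/T$. By (3.5),
$$G_n\le C/T\quad(n\ge n_0),\qquad \sum_{n\ge n_0}V_n|d_n|^2\le C/T .$$
Together with (3.8), this gives $L_n^2|m_n|^2\le CL_n^2/\max\{T,W_n\}$, which tends to $0$ as $N\to\infty$, uniformly in $n\ge n_0$. Hence $|t_n|^2$ and $|z_n|^2$ both equal $E_n+o(1)$, uniformly in $n\ge n_0$. As $E_n$ is nonincreasing, $\sup_n|t_n|\to1$.

Let $\Lambda=\max_{n\le N}L_n=o(\sqrt T)$. With sums taken over $n_0\le n<N$, the Cauchy–Schwarz inequality gives
$$\sum V_n\big||m_n|^2-|g_n|^2\big|\le\frac{C\Lambda}{\sqrt T}\sum V_n|d_n|\le\frac{C\Lambda}{\sqrt T}\to0 .$$
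Also $\sum L_n^2|d_n|^2\le C\Lambda/T\to0$, and $\sum\eta_nV_nG_n\to0$ for every fixed null sequence $\eta_n$. Consequently, (3.4) yields
$$E_{n+1}=(1-V_n/T)E_n+\delta_{n,N},\qquad \sum|\delta_{n,N}|\to0 .$$
Since $\sum V_n/T\to1$ and $\max V_n/T\to0$, we obtain $E_N\to1/e$. Thus $T|g_N|^2=|z_N|^2\to1/e$. ∎

### 3.2. A lower bound for all admissible parameters

Conditions (H1) and (H2) are not assumed here.

**Theorem 3.2.** *Let $\Gamma_1,\dots,\Gamma_N\ge0$ and $M=1+\max_n\Gamma_n$. Choose*
$$U\ge\max\Big\{M^2,\ \sum_{n=1}^N\mathcal V(\Gamma_n)\Big\},$$
*and put $\omega=U^{-1/2}$ and $\chi=1/\cos^2(M\omega/2)$. Let $S$ be multiplication by $\zeta=e^{i\omega}$ on $\mathbb C$, and let $t_0=t_1=1$. Then, for all admissible parameters with $\gamma_n\le\Gamma_n$ for $n\le N$,*
$$\min\{|t_N-St_N|,\ |z_N-Sz_N|\}\ge\frac{e^{-\chi^2/2}}{\chi\sqrt U}\ge\frac{0.33}{\sqrt U}.$$

The rotation does not depend on the parameters. The bound therefore also holds when they are chosen randomly or from the iterates.

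*Proof.* We have $M\omega\le1$, so $1\le\chi\le1/\cos^2(1/2)<1.3$. For $0\le\sigma<\pi/2$, consider the convex cone
$$K(\sigma)=\{z\in\mathbb C:\operatorname{Im}z\ge0,\ \operatorname{Re}(e^{-i\sigma}z)\ge0\}.$$
It consists of $0$ and the points with argument in $[0,\pi/2+\sigma]$. We construct numbers $x_n\in[0,(M-1)/2]$ such that
$$t_{n-1}\ne0,\qquad v_n/t_{n-1}\in K(\sigma_n),\qquad\text{where }\sigma_n=\omega(x_n+\tfrac12)\le M\omega/2.\tag{3.11}$$
For $n=1$, take $x_1=0$.

Assume (3.11) for some $n\le N$, and write $\sigma=\sigma_n$. The ratio $t_n/t_{n-1}$ belongs to $1+K(\sigma)$. It is therefore nonzero, has an argument $\psi=\omega s_n\in[0,\pi/2+\sigma)$, and satisfies
$$\Big|\frac{t_{n-1}}{t_n}\Big|\le\frac{\cos(\sigma-\psi)}{\cos\sigma}.\tag{3.12}$$
Hence $r:=v_n/t_n=1-t_{n-1}/t_n$ is a convex combination of $1$ and
$$r^*=1-e^{-i\psi}\frac{\cos(\sigma-\psi)}{\cos\sigma}=ie^{i(\sigma-\psi)}\frac{\sin\psi}{\cos\sigma}.$$
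In particular, $r\in K(\sigma)$. Define
$$x_{n+1}=\max\Big\{0,\ x_n-s_n,\ \frac{\chi\Gamma_ns_n(x_n+1-s_n)}{1+\chi\Gamma_ns_n}\Big\}.\tag{3.13}$$
Since $\chi\Gamma_ns_n(1-s_n)\le\chi\Gamma_n/4\le(M-1)/2$, we have $x_{n+1}\le(M-1)/2$. Write $\sigma'=\sigma_{n+1}$.

By (1.1),
$$v_{n+1}/t_n=(a_n\theta_n+b_n\phi_n)r+c_n(\zeta-1+\gamma_n\zeta r).$$
As $0\le\gamma_n\le\Gamma_n$, this is a nonnegative combination of
$$1,\qquad \zeta,\qquad r^*,\qquad \zeta-1,\qquad Z:=\zeta-1+\Gamma_n\zeta r^* .$$
The first four belong to $K(\sigma')$, because $\sigma'\ge\sigma-\psi$ and $\sigma'\ge\omega/2$. Also $\operatorname{Im}Z\ge0$, because $\sigma+\omega\le3/2<\pi/2$.

Put $\tau=x_n+1-s_n-x_{n+1}$. Then $\omega\tau=\sigma-\psi+\omega-\sigma'>-\pi$, and
$$\operatorname{Re}(e^{-i\sigma'}Z)=2\sin\frac\omega2\,\sin(\omega x_{n+1})-\Gamma_n\frac{\sin\psi\,\sin(\omega\tau)}{\cos\sigma}.$$
This is nonnegative if $\tau\le0$. Suppose $\tau>0$. By (3.13), $x_{n+1}\ge\chi\Gamma_ns_n\tau$. Using $\sin y\ge y\cos y$ on $[0,\pi/2]$, we find
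$$\operatorname{Re}(e^{-i\sigma'}Z)\ge\omega^2x_{n+1}\cos\sigma'-\frac{\omega^2\Gamma_ns_n\tau}{\cos\sigma}\ge\omega^2x_{n+1}\Big(\cos\sigma'-\frac1{\chi\cos\sigma}\Big)\ge0 .$$
Thus $Z\in K(\sigma')$, which completes the induction.

Next we bound the decrease of $|t_n|$. If $\psi\ge2\sigma$, the right side of (3.12) is at most $1$. Otherwise,
$$2\log\frac{\cos(\sigma-\psi)}{\cos\sigma}=2\int_{|\sigma-\psi|}^{\sigma}\tan y\,dy\le\chi\psi(2\sigma-\psi).$$
In both cases, Lemma 2.3 applied with $\chi\Gamma_n$ gives
$$\log\frac{|t_{n-1}|^2}{|t_n|^2}\le\chi\omega^2[s_n(1+2x_n-s_n)]_+\le\chi\omega^2\big(\mathcal V(\chi\Gamma_n)+\Psi(x_n)-\Psi(x_{n+1})\big).$$
Sum over $n\le N$, and use $\Psi(x_1)=0$, $\Psi\ge0$ and (2.3). This yields $|t_N|^2\ge e^{-\chi^2}$.

Finally, $z_N/t_N\in1+K(\sigma_N)$, so $|z_N|\ge|t_N|\cos\sigma_N\ge\chi^{-1/2}|t_N|$. Since $|1-\zeta|\ge\omega\cos(\omega/2)\ge\chi^{-1/2}\omega$, the theorem follows. ∎

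### 3.3. The optimal parameters

---

**Algorithm 1.** Optimal schedule for a regular bound $\{\Gamma_n\}$

**Initialization:** Choose $t_0=t_1\in\mathcal H$.

**Iterative step:** For $n\ge1$, compute
$$\begin{cases}c_n=\min\Big\{\dfrac1{1-\Gamma_n+\sqrt{1+2\Gamma_n+4\Gamma_n^2}},\ \dfrac1{1+\Gamma_{n+1}}\Big\},\\[2mm] z_n=t_n+\Gamma_n(t_n-t_{n-1}),\\ t_{n+1}=(1-c_n)t_n+c_nSz_n.\end{cases}$$

---

This is (1.1) with $\theta_n=\phi_n=0$ and $\gamma_n=\Gamma_n$. Define the minimax residual
$$\mathcal R_N=\inf\ \sup\ \|z_N-Sz_N\|.$$
The infimum runs over all admissible parameters with $\gamma_n\le\Gamma_n$, and these may depend on $N$. The supremum runs over all $\mathcal H$, all nonexpansive $S$ and all $t_0=t_1$ within distance one of $F(S)$.

**Theorem 3.3.** *Let $\{\Gamma_n\}$ be regular and $U_N=\sum_{n=1}^N\mathcal V(\Gamma_n)$. The sequences $\{t_n\}$ and $\{z_n\}$ of Algorithm 1 converge weakly to the same fixed point of $S$, and $U_N\|z_N-Sz_N\|^2\to0$. For some $\varepsilon_N\to0$ depending only on $\{\Gamma_n\}$,*
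$$\|z_N-Sz_N\|\le(1+\varepsilon_N)\frac{\operatorname{dist}(t_1,F(S))}{\sqrt{eU_N}}.\tag{3.14}$$
*Moreover, Algorithm 1 is asymptotically minimax:*
$$\lim_{N\to\infty}\mathcal R_N\sqrt{eU_N}=1 .$$

*Proof.* By (2.2), the first entry in the definition of $c_n$ is $1/(\Gamma_n+1/h(\Gamma_n))$. Hence $\mu_n=c_n\Gamma_n<1$ for all $n$. Since $1/h(\Gamma_n)>3/2$ and $\Delta\Gamma_n\to0$, this entry is the minimum for large $n$. For those $n$,
$$L_n=1+\Gamma_nh(\Gamma_n),\qquad h_n=h(\Gamma_n),\qquad V_n=\mathcal V(\Gamma_n)\ge L_n/4 .$$
By (2.2), both $L_n$ and $1/c_n$ are then Lipschitz functions of $\Gamma_n$. Thus (H1) and (H2) hold, and $W_N/U_N\to1$. Theorem 3.1(1) and (2) give the first assertions.

We have $z_1=t_1$ and
$$z_{n+1}=t_n+c_n(1+\Gamma_{n+1})(Sz_n-t_n).$$
So $t_{n+1}$ and $z_{n+1}$ are both convex combinations of $t_n$ and $Sz_n$. By induction, they lie within distance $\|t_1-f\|$ of each $f\in F(S)$. Theorem 3.1(3) now gives (3.14).

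For the lower bound, let $M=1+\max_{n\le N}\Gamma_n$. Lemma 3.1(a) shows that $M^2=o(U_N)$. Theorem 3.2 therefore applies with $U=U_N$ for large $N$, and $\chi\to1$. Hence $\liminf\mathcal R_N\sqrt{eU_N}\ge1$. ∎

**Remarks.**

(1) For $c_n<1$, put $\bar\theta_n=(a_n\theta_n+b_n\phi_n)/(1-c_n)$. Expansion gives $V_n=c_nL_n^3F_n$, where
$$F_n=(1-c_n)(1-\bar\theta_n)^2-c_n\big[(1-c_n)\bar\theta_n(1+\bar\theta_n)+c_n\gamma_n(1+\gamma_n)\big].$$
For constant parameters, (H2) is thus exactly the inequality of [6, Section 3.1].

(2) Suppose that (E1) and (E2) of [9] hold, with the constants $\theta,\phi,\kappa,\lambda,\xi$ used there. Put $m=\max\{\theta,\phi\}$, $A=\kappa(1+\kappa)+\xi$ and $k=A+\lambda m$. Condition (E2) implies $c_n(1+k)\le1-mk/\lambda$. With the Cauchy–Schwarz inequality, this gives
$$\frac{c_n}{1-c_n}\le\frac1k-\frac m\lambda\le\frac{(1-m)^2}A .$$
Hence $F_n\ge c_n\xi$, and (H2) holds. If also $\Delta a_n\to0$ and $\Delta c_n\to0$, then (H1) holds. For such weights, Theorem 3.1 contains [9, Theorem 3.1] and adds the sharp rate. Weights that keep jumping are covered by Theorem 3.2 and by the infimum in Theorem 3.3, but not by Theorem 3.1.

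(3) The choice $\Gamma_n=0$ recovers the asymptotic constant of [10]. The choice $\Gamma_n=1$ gives $c_n=1/\sqrt7$ and $\mathcal V(1)=(10+7\sqrt7)/54$. Thus the largest asymptotic worst-case gain in iteration count over the Mann algorithm, among admissible parameters with $\gamma_n\le1$, is the factor $4\mathcal V(1)\approx2.11$.

(4) For $\Gamma_n=n^p$ with $0<p<1$, (2.3) gives $U_N\sim8N^{1+p}/(27(1+p))$. This is the rate stated in the introduction.

(5) If $\gamma_n\le\Gamma\le N-1$ for $n\le N$, Theorem 3.2 with $U=N(1+\Gamma)$ gives the lower bound $0.33/\sqrt{N(1+\Gamma)}$. An $O(1/N)$ guarantee for admissible parameters therefore requires $\max_{n\le N}\gamma_n$ to be at least of order $N$, the size used in [15].

## 4. Applications

Let $\{\Gamma_n\}$ be regular, and let $\delta_N$ denote the right side of (3.14). The following upper bounds are consequences of Theorem 3.3. We do not claim that they are optimal within these classes of problems.

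### 4.1. Douglas–Rachford splitting

Let $A$ and $B$ be maximal monotone operators such that $A+B$ has a zero. Let $J_A,J_B$ be their resolvents with parameter $\tau>0$. The mapping $S=(2J_A-I)(2J_B-I)$ is nonexpansive, and $J_B(F(S))=(A+B)^{-1}(0)$; see [2].

In Algorithm 1, put $x_n=J_Bz_n$ and $x_n'=J_A(2x_n-z_n)$, so that $z_n-Sz_n=2(x_n-x_n')$. Then $z_n$ converges weakly to a point $f$ with $0\in(A+B)(J_Bf)$, and
$$\frac{x_N-x_N'}\tau\in Ax_N'+Bx_N,\qquad \|x_N-x_N'\|\le\frac{\delta_N}2 .$$

### 4.2. Nonsmooth convex minimization

Let $\psi_1$ be convex with an $L$-Lipschitz gradient, let $\psi_2$ be proper, convex and lower semicontinuous, and suppose that $\psi_1+\psi_2$ has a minimizer. For $0<\tau<2/L$, the mappings $T=I-\tau\nabla\psi_1$ and $S=\operatorname{prox}_{\tau\psi_2}\circ T$ are nonexpansive, and $F(S)$ is the set of minimizers [2].

Algorithm 1 therefore converges weakly to a minimizer. For $x_N=Sz_N$, the vector $(Tz_N-Tx_N)/\tau$ belongs to $\partial(\psi_1+\psi_2)(x_N)$. Hence
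$$\operatorname{dist}\big(0,\partial(\psi_1+\psi_2)(x_N)\big)\le\delta_N/\tau .$$

## 5. Conclusions

Under (H1) and (H2), the modified general inertial Mann algorithm with admissible parameters converges weakly, even when $\gamma_n\to\infty$, and its residual at $z_n$ has a sharp asymptotic bound. For $t_0=t_1$ and a regular bound $\gamma_n\le\Gamma_n$, the best worst-case residual over all admissible parameters is asymptotic to $\big(e\sum_{n\le N}\mathcal V(\Gamma_n)\big)^{-1/2}$. It is attained with $\theta_n=\phi_n=0$, so the extrapolations $w_n$ and $y_n$ give no further gain in this sense. We have not determined the exact constant when $\Gamma_n$ grows linearly, nor the optimal residual at $t_n$ when $\Gamma_n$ is unbounded.
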